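# The sharp exponential rate of samplet compression for polyharmonic splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samplet compression discards the entries of a kernel matrix whose clusters are at least $\rho$ diameters apart. For samplets with $q+1$ vanishing moments in $\mathbb R^d$, the error bound used by Avesani, Kempf, Multerer and Wendland is proportional to $(r\rho/d)^{-2(q+1)}$, with $r=1/8$ for odd polyharmonic splines. We prove that, up to a power of $q$, the base $r\rho/d$ can be replaced by $1+\rho$. This holds for every $\rho>0$, every dimension, every finite set of sites and every cluster tree. It covers polyharmonic splines, multiquadrics and all other Gaussian mixtures of order at most $q+1$. For polyharmonic splines and $d\ge2$, no larger base is valid for all cluster trees, even on quasi-uniform sites. If clusters are measured by their bounding boxes, the optimal base is the root $\beta>1$ of $\beta+1/\beta=1+\sqrt{1+2\rho^2}$. An example shows that asymptotic smoothness alone cannot yield a base independent of the dimension.

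## 1. Introduction

### 1.1. Motivation

Universal Kriging with a conditionally positive definite kernel leads to a dense saddle-point system. Avesani, Kempf, Multerer and Wendland [1] reduce it to a positive definite system by passing to samplet coordinates. They then discard all entries of the transformed kernel matrix $\boldsymbol K^\Sigma$ whose clusters satisfy

$$\operatorname{dist}(\tau,\tau')\ge\rho\max\{\operatorname{diam}\tau,\operatorname{diam}\tau'\}.\tag{1.1}$$

The justification is asymptotic smoothness, that is,

$$|\partial_x^{\alpha}\partial_y^{\alpha'}\mathcal K(x,y)|\le C\,\frac{n!}{(r\|x-y\|)^{n}},\qquad n=|\alpha|+|\alpha'|.\tag{1.2}$$

Under this condition and for quasi-uniform sites, [1, Theorem 3.2] states that the compressed matrix obeys

$$\|\boldsymbol K^\Sigma-\boldsymbol K^{\Sigma,\rho}\|_F\le C\,(r\rho/d)^{-2(q+1)}\|\boldsymbol K^\Sigma\|_F.\tag{1.3}$$

The proof of [1, Corollary 3.6] gives $r=1/8$ for odd polyharmonic splines. Thus (1.3) decreases in $q$ only if $\rho>8d$. The experiments in [1] use $\rho=d$ and are accurate, although the bound then grows like $64^{q+1}$. This raises the question of what the correct base in (1.3) is.

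### 1.2. Literature review

Samplets are due to Harbrecht and Multerer [9]. Their compression theory is surveyed in [10] and has recently been used again in [2]. The variant in [11] has a constant depending on $q$ and an additional factor $\sqrt{\log N}$. Kernels of limited smoothness are treated in [8], and compression with a fixed number of vanishing moments on regular grids in [12]. We know of no earlier determination of the optimal base.

The closest estimates come from fast summation. Multipole expansions [6, 7] produce the base $1+\rho$ when two enclosing *balls* satisfy (1.1). This does not settle the question, because a cluster of diameter $\delta$ need not fit into a ball of diameter $\delta$. For small $\rho$, one cluster of an admissible pair may even surround the other.

For bounding *boxes*, tensor Chebyshev interpolation converges for every admissibility parameter [3]. The holomorphic extension of the Euclidean norm is used in this context in [4], and rates of approximation by total degree on cubes are studied in [5, 15]. Our upper bound for boxes follows this technique.

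### 1.3. The approach taken

As in Micchelli's work [13], we write the kernel as a mixture of Gaussians $e^{-\lambda\|x-y\|^2}$. A matrix entry of the Gaussian is an entire function of $\lambda$, for which we have two estimates. One uses only the distance between the clusters. The other uses only their diameters and the vanishing moments. The maximum principle combines them without loss in the exponent, provided that it is applied on the right domain.

The auxiliary tools are standard: tail bounds for Chebyshev series with positive coefficients, compare [14], the tensor power trick, and Darboux's method.

### 1.4. Contributions

The upper bounds concern Gaussian mixtures of order at most $q+1$, see Definition 2.1.

- We bound every discarded entry by an explicit multiple of $(1+\rho)^{-2(q+1)}$, for clusters of arbitrary shape (Theorem 3.5).
- We deduce a Frobenius norm bound with the same base and a prefactor $(q+1)^d$. It needs neither quasi-uniform sites nor a balanced tree. For bounding boxes, the base improves to $\beta$, with prefactor $(q+1)^{2d}$ (Theorem 3.6).
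- We show that both bases are optimal in the worst case over cluster trees, for every polyharmonic spline, every $\rho>0$ and every $d\ge2$ (Theorem 4.3).
- We show that (1.2) alone admits no base larger than $1+2r(2+\rho)/\sqrt d$ if $d\ge2$ (Theorem 4.5).

### 1.5. Outline

Section 2 fixes the kernels and the compression rules. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 lists what remains open.

## 2. Radial kernels and samplet compression

Throughout, $m:=q+1$, $\|\cdot\|$ is the Euclidean norm, and $\mathcal P_q$ is the space of polynomials of total degree at most $q$.

### 2.1. Gaussian mixtures

**Definition 2.1.** Let $k\in\mathbb N_0$ and $\phi\in C[0,\infty)\cap C^k(0,\infty)$. The kernel $\mathcal K(x,y)=\phi(\|x-y\|^2)$ is a *Gaussian mixture of order $k$* if there is a positive measure $\omega$ on $(0,\infty)$ such that, with a fixed sign,

$$\pm\phi^{(k)}(t)=\int\lambda^ke^{-\lambda t}\,d\omega(\lambda)\quad\text{and}\quad M(R):=\int\min\{1,R^2\lambda\}^k\,d\omega(\lambda)<\infty$$

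for all $t,R>0$.

The function $M$ is nondecreasing, and $M(aR)\le a^{2k}M(R)$ for $a\ge1$.

**Example 2.2.** For real $\ell>0$, the *polyharmonic spline* is $\|x-y\|^\ell$ if $\ell$ is not an even integer, and $\|x-y\|^\ell\log\|x-y\|$ otherwise. With $k=\lfloor\ell/2\rfloor+1$, the derivative $\phi^{(k)}$ is a multiple of $t^{\ell/2-k}$. Hence $d\omega$ is a multiple of $\lambda^{-1-\ell/2}d\lambda$, and $M(R)=c_\ell R^\ell$.

For the *multiquadric* $(c_0^2+\|x-y\|^2)^{\ell/2}$, $\ell\notin2\mathbb N$, this measure is multiplied by $e^{-c_0^2\lambda}$. So $M(R)\le c_\ell R^\ell$ for every shape parameter $c_0$.

Gaussians and Matérn kernels have $k=0$ and $M(R)=\phi(0)$.

### 2.2. Samplets

For a finite set $\tau\subset\mathbb R^d$, let $W_q(\tau)$ be the space of real signed measures on $\tau$ that annihilate $\mathcal P_q$. Norms of measures are those of their coefficient vectors. We shall repeatedly use that, for $\mu\in W_q(\tau)$ and $\mu'\in W_q(\tau')$,

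$$\mu\otimes\mu'\ \text{ annihilates all polynomials in $(x,y)$ of total degree less than }2m.\tag{2.1}$$

Indeed, each monomial has degree at most $q$ in $x$ or in $y$.

Let $X\subset\mathbb R^d$ consist of $N\ge2$ sites. A *cluster tree* has root $X$, and each inner node is the disjoint union of its children. A *samplet basis* [9] is an orthonormal basis of the measures on $X$. It consists of samplets and of scaling distributions, the latter being attached to the root. We need two properties.

- **(S1)** Each samplet is attached to a cluster $\tau$ and lies in $W_q(\tau)$.
- **(S2)** If $\tau$ is $\mathcal P_q$-unisolvent, the samplets attached to $\tau$ and its descendants span $W_q(\tau)$.

The entries of $\boldsymbol K^\Sigma$ are $(\sigma\otimes\sigma')(\mathcal K)$, where $\sigma,\sigma'$ run through the basis. The *set rule* applies (1.1) to the clusters themselves. The *box rule* applies it to their axis-parallel bounding boxes. Pairs satisfying the rule are *admissible*, and descendants of an admissible pair are again admissible. We write $\boldsymbol E:=\boldsymbol K^\Sigma-\boldsymbol K^{\Sigma,\rho}$ for the discarded part.

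For the box rule, define $\beta=\beta(\rho)=e^s>1$ by

$$(\cosh s-1)^2+\sinh^2s=\rho^2,\qquad\text{that is,}\qquad\beta+1/\beta=1+\sqrt{1+2\rho^2}.\tag{2.2}$$

Equivalently, $\rho=(\beta-1)\sqrt{(1+\beta^{-2})/2}$. It follows that $1+\rho<\beta<1+\sqrt2\rho$. Moreover, $\beta(\rho)/\rho$ is decreasing, since $(1-v)\sqrt{1+v^2}$ decreases on $(0,1)$.

## 3. Upper bounds for the compression error

### 3.1. The Gaussian kernel

In this subsection, $\tau,\tau'\subset\mathbb R^d$ are finite sets of diameter at most $1$. We fix $\mu\in W_q(\tau)$ and $\mu'\in W_q(\tau')$ with $\|\mu\|_1=\|\mu'\|_1=1$, and study the entire function

$$F(\lambda):=\iint e^{-\lambda\|x-y\|^2}\,d\mu(x)\,d\mu'(y).$$

The first lemma does not involve the position of the sets.

**Lemma 3.1.** *Let $\operatorname{Re}\lambda>0$ and $\lambda_*:=1/\operatorname{Re}(1/\lambda)$. Then*

$$|F(\lambda)|\le2\,(\lambda_*/|\lambda|)^{d/2}\exp(-2mS+\lambda_*\sinh^2S)\quad\text{for all }S\ge0.\tag{3.1}$$

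*For real $\lambda>0$, we also have $|F(\lambda)|\le\lambda^m$.*

*Proof.* For real $\lambda>0$, put $G_\mu(\lambda):=\iint e^{-\lambda\|x-x'\|^2}d\mu(x)\,d\mu(x')\ge0$. For $\operatorname{Re}\lambda>0$, we insert

$$e^{-\lambda\|x-y\|^2}=(4\pi\lambda)^{-d/2}\int_{\mathbb R^d}e^{-\|\xi\|^2/(4\lambda)}e^{i\xi\cdot(x-y)}\,d\xi$$

into $F$. Taking absolute values and using the Cauchy–Schwarz inequality gives

$$|F(\lambda)|\le(\lambda_*/|\lambda|)^{d/2}\sqrt{G_\mu(\lambda_*)G_{\mu'}(\lambda_*)}.$$

It remains to bound $G_\mu$, and likewise $G_{\mu'}$, for real $\lambda>0$. For $x,x'\in\tau$, write $\|x-x'\|^2=\sin^2\theta$. We have

$$e^{-\lambda\sin^2\theta}=e^{-\lambda/2}\exp\big(\tfrac\lambda4(e^{2i\theta}+e^{-2i\theta})\big)=\sum_{j\in\mathbb Z}a_je^{2ij\theta},\qquad a_j=a_{-j}\ge0.\tag{3.2}$$

With the Chebyshev polynomials $T_j$, the function $\cos2j\theta=T_{|j|}(1-2\|x-x'\|^2)$ has degree $2|j|$ in $(x,x')$. By (2.1),

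$$G_\mu(\lambda)\le\sum_{|j|\ge m}a_j\le2e^{-2mS}\sum_{j\in\mathbb Z}a_je^{2jS}=2e^{-2mS+\lambda\sinh^2S}.$$

If we instead subtract the Taylor polynomial of degree $m-1$ of $e^{-\lambda t}$, we obtain $G_\mu(\lambda)\le\lambda^m/m!$. ∎

The next lemma is the main step. Set

$$C_d:=2^{d+1}e^{-d/2}(1+d/4)^{2+d/2},$$

so that $C_2<10$ and $C_3<26$.

**Lemma 3.2.** *If $\operatorname{dist}(\tau,\tau')\ge\rho>0$, then $|F(\lambda)|\le C_d(1+\rho)^{-2m}$ for all $\lambda>0$.*

*Proof.* Let $b:=1+\rho$. The hypothesis enters only through

$$|F(\lambda)|\le e^{-\rho^2\operatorname{Re}\lambda},\qquad\operatorname{Re}\lambda\ge0.\tag{3.3}$$

On the bounded convex domain

$$\Omega:=\{z=S+i\varphi:\ S>0,\ |\varphi|<\pi/2,\ \cosh S<b\cos\varphi\},$$

we define the holomorphic functions

$$\lambda(z):=\frac m{b\sinh z},\qquad t(z):=b^2+1-2b\cosh z,\qquad w(z):=\frac{b\cosh z-1}{b^2-1}$$

and

$$H(z):=\Big(F(\lambda(z))\,e^{2mz+\lambda(z)t(z)}\Big)^2w(z)^d.$$

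Since $\operatorname{Re}\sinh z=\sinh S\cos\varphi>0$, we have $\operatorname{Re}\lambda(z)>0$. We claim that $|H|\le4$, and examine the two parts of $\partial\Omega$.

*The segment $S=0$.* We have $\lambda(z)(t(z)-\rho^2)=-2m\tanh(z/2)$. Thus (3.3) gives

$$|H(z)|\le\big|e^{4m(z-\tanh(z/2))}\big|\,|w(z)|^d\quad\text{in }\Omega.$$

The right-hand side is continuous on $\overline\Omega$. On the segment, the exponent is purely imaginary and $0\le w\le1/(b+1)$. Hence $\limsup|H|\le1$ at every point of the closed segment, including $z=0$.

*The arc $\cosh S=b\cos\varphi$, $S>0$.* Here,

$$|\sinh z|^2=\cosh^2S-\cos^2\varphi=(b^2-1)\cos^2\varphi,$$

$$b\cosh z-1=\sinh S\,(\sinh S+ib\sin\varphi),\qquad|\sinh S+ib\sin\varphi|^2=b^2-1.$$

These identities yield

$$\lambda_*=\frac m{\sinh S\cosh S},\qquad\frac{\lambda_*}{|\lambda|}=\frac{\sqrt{b^2-1}}{\sinh S}=\frac1{|w|}$$

and

$$\operatorname{Re}(\lambda t)=\frac mb\cdot\frac{(b^2+1)\sinh S\cos\varphi-2b\sinh S\cosh S}{|\sinh z|^2}=-m\tanh S=-\lambda_*\sinh^2S.$$

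So (3.1), with $S=\operatorname{Re}z$, says precisely that $|H|\le4$ on the arc.

The maximum principle proves the claim. Let $S_0>0$ satisfy $\cosh S_0=b$. For real $S\in(0,S_0]$, we obtain

$$|F(\lambda(S))|\le2\,w(S)^{-d/2}e^{-2mS-\lambda(S)t(S)}.\tag{3.4}$$

To estimate the right-hand side, put $u:=\log b-S$ and $v:=e^u$. Then

$$\lambda(S)t(S)=2m\,\frac{\cosh(S+u)-\cosh S}{\sinh S}=2m\big(\coth S\,(\cosh u-1)+\sinh u\big)\ge2m(v-1).$$

Furthermore, $b\cosh S-1\ge(b-1)\cosh S$ implies $1/w(S)\le(b+1)/\cosh S\le4v$. As $ve^{1-v}\le1$, the right-hand side of (3.4) is at most

$$2(4v)^{d/2}(ve^{1-v})^{2m}b^{-2m}\le2^{d+1}v^{2+d/2}e^{2-2v}\,b^{-2m}\le C_d\,b^{-2m}.$$

The last maximum is attained at $v=1+d/4$.

This covers all $\lambda\ge\lambda(S_0)$. For smaller $\lambda$, we use (3.1) with $S=S_0$. That bound increases with $\lambda$, and at $\lambda(S_0)$ it equals the right-hand side of (3.4). ∎

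If the convex hulls are separated, the constant disappears.

**Lemma 3.3.** *If the convex hulls of $\tau$ and $\tau'$ have distance at least $\rho>0$, then $|F(\lambda)|\le(1+\rho)^{-2m}$ for all $\lambda>0$.*

*Proof.* We may assume that the distance equals $\rho$. Let $b=e^s=1+\rho$. There are a unit vector $e_0$ and affine functions $f,f'$ such that $|f|\le1/2$ on $\tau$, $|f'|\le1/2$ on $\tau'$, and $e_0\cdot(y-x)=b-f(x)-f'(y)$. With $v:=\sinh s=b-\cosh s$, we have

$$e^{-\lambda\|x-y\|^2}=e^{\lambda(v^2-2vb)}\,e^{2\lambda vf(x)}\,e^{-\lambda\|x-(y-ve_0)\|^2}\,e^{2\lambda vf'(y)}.$$

The Gaussian is positive definite and translation invariant. Therefore $|F(\lambda)|\le e^{\lambda(v^2-2vb)}\sqrt{JJ'}$, where

$$J:=\iint e^{-\lambda\|x-x'\|^2}e^{2\lambda v(f(x)+f(x'))}\,d\mu(x)\,d\mu(x')$$

and $J'$ is formed with $f'$ and $\mu'$.

Write $f(x)+f(x')=\cos\psi$. The Fourier coefficients $a'_l$ of $e^{2\lambda v\cos\psi}$ are nonnegative, and $\cos2j\theta\cos l\psi$ has degree at most $2|j|+|l|$. By (2.1) and (3.2),

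$$J,J'\le\sum_{2|j|+|l|\ge2m}a_ja'_l\le4e^{-2ms}e^{\lambda\sinh^2s+2\lambda v\cosh s}.$$

The terms containing $\lambda$ cancel, so $|F(\lambda)|\le4b^{-2m}$.

Finally, we apply this bound in $\mathbb R^{dn}$ to $\mu^{\otimes n}$ and $\mu'^{\otimes n}$, with lengths divided by $\sqrt n$ and $\lambda$ replaced by $n\lambda$. These measures annihilate all polynomials of degree less than $nm$. Hence $|F(\lambda)|^n\le4b^{-2mn}$, and we let $n\to\infty$. ∎

**Lemma 3.4.** *Suppose that the bounding boxes of $\tau,\tau'$ have diameter at most $1$ and distance at least $\rho\ge\rho_0>0$. Then $|F(\lambda)|\le C(d,\rho_0)\,m^{d-1}\beta(\rho)^{-2m}$ for all $\lambda>0$.*

*Proof.* The difference of the two boxes is a box with centre $p$ and half-widths $a_1,\dots,a_d$, where $\|a\|\le1$. Its distance from the origin is at least $\rho$. Put $z_i:=p_i+a_i\cos\theta_i$ and $g(\theta):=\exp(-\lambda\sum_iz_i^2)$.

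Let $s=\log\beta(\rho)$. If $|\operatorname{Im}\theta_i|=s$ for all $i$, then $z=p+u\cosh s+iv\sinh s$ with real vectors satisfying $u_i^2+v_i^2=a_i^2$. The point $p+u$ lies in the box. By (2.2) and the Cauchy–Schwarz inequality,

$$\|\operatorname{Re}z\|\ge\rho-\|u\|(\cosh s-1)\ge\|v\|\sinh s=\|\operatorname{Im}z\|.$$

Thus $|g|\le1$ there, and shifting contours gives $|\hat g_\alpha|\le e^{-s\|\alpha\|_1}$ for $\alpha\in\mathbb Z^d$. Since $g$ is even in each variable, the Fourier terms with $\|\alpha\|_1<2m$ sum to a polynomial in $x-y$ of degree less than $2m$. By (2.1),

$$|F(\lambda)|\le2^d\sum_{j\ge2m}(j+1)^{d-1}e^{-sj},$$

which implies the claim. ∎

### 3.2. Decay of the matrix entries

**Theorem 3.5.** *Let $\mathcal K$ be a Gaussian mixture of order $k\le q+1$. Let $\tau,\tau'\subset\mathbb R^d$ be finite sets with diameters at most $\delta$ and distance at least $\rho\delta$, where $\rho,\delta>0$. Then, for all $\mu\in W_q(\tau)$ and $\mu'\in W_q(\tau')$,*

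$$|(\mu\otimes\mu')(\mathcal K)|\le\Gamma\,M(b\delta)\,b^{-2(q+1)}\|\mu\|_1\|\mu'\|_1\tag{3.5}$$

*holds with $b=1+\rho$ and $\Gamma=C_d$. If the hypotheses hold for the convex hulls, one may take $\Gamma=1$. If they hold for the bounding boxes and $\rho\ge\rho_0>0$, then (3.5) also holds with $b=\beta(\rho)$ and $\Gamma=C(d,\rho_0)(q+1)^{d-1}$.*

*Proof.* Normalize $\|\mu\|_1=\|\mu'\|_1=1$. In each case we may assume $\Gamma\ge1$. After rescaling by $\delta$, Lemmas 3.1–3.4 give

$$|F(\lambda)|\le\min\{\Gamma b^{-2m},(\delta^2\lambda)^m\}\le\Gamma b^{-2m}\min\{1,b^2\delta^2\lambda\}^k.$$

For $k\ge1$, let

$$Rf(t):=\frac1{(k-1)!}\int_1^t(t-u)^{k-1}f^{(k)}(u)\,du,$$

and let $Rf:=f$ for $k=0$. Fubini's theorem shows that $R\phi(t)=\pm\int R(e^{-\lambda\,\cdot})(t)\,d\omega(\lambda)$ for $t>0$. The difference $f-Rf$ is a polynomial in $t=\|x-y\|^2$ of degree less than $m$, so it is annihilated by $\mu\otimes\mu'$. Therefore $(\mu\otimes\mu')(\mathcal K)=\pm\int F\,d\omega$, and (3.5) follows. ∎

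### 3.3. Error estimation

A pair of sites may lie in many maximal admissible pairs of clusters. To obtain a bound independent of the depth of the tree, we merge clusters of almost the same shape.

**Theorem 3.6.** *Let $\mathcal K$ be a Gaussian mixture of order $k\le q+1$, and let $\rho\ge\rho_0>0$. For every finite $X\subset\mathbb R^d$ and every cluster tree, the set rule satisfies*

$$\|\boldsymbol E\|_F\le C\,M(\operatorname{diam}X)\,(q+1)^{d}\,(1+\rho)^{-2(q+1)}N,$$

*and the box rule satisfies*

$$\|\boldsymbol E\|_F\le C\,M(\operatorname{diam}X)\,(q+1)^{2d}\,\beta(\rho)^{-2(q+1)}N.$$

*The constant $C$ depends only on $d$, $k$ and $\rho_0$.*

*Proof.* Put $b(\rho)=1+\rho$ and $p=0$ for the set rule, and $b(\rho)=\beta(\rho)$ and $p=d-1$ for the box rule. Distances and diameters of clusters are understood according to the rule. Abbreviate $M:=M(\operatorname{diam}X)$, and let $\rho':=\rho(1-\frac1{2m})$. Since $b(\rho)/\rho$ decreases, $b(\rho')^{-2m}\le4\,b(\rho)^{-2m}$.

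*Step 1: one block.* Let $(\tau,\tau')$ be admissible for $\rho'$, with larger diameter $\delta>0$. Then $b(\rho')\delta\le(\sqrt d+\sqrt2)\operatorname{diam}X$. For $j\ge q$, let $\boldsymbol K_j$ represent the kernel on $W_j(\tau)\times W_j(\tau')$ in orthonormal bases. Theorem 3.5 gives

$$\|\boldsymbol K_j\|_2\le CM(j+1)^p\,b(\rho')^{-2(j+1)}\sqrt{\#\tau\,\#\tau'}.$$

The codimension of $W_{j+1}$ in $W_j$ is at most $(j+2)^{d-1}$. Hence

$$\|\boldsymbol K_j\|_F^2\le\|\boldsymbol K_{j+1}\|_F^2+2(j+2)^{d-1}\|\boldsymbol K_j\|_2^2.$$

As $W_j(\tau)=\{0\}$ for large $j$, summation yields

$$\|\boldsymbol K_q\|_F^2\le CM^2m^{d-1+2p}\,b(\rho)^{-4m}\,\#\tau\,\#\tau'.\tag{3.6}$$

*Step 2: merging clusters.* The clusters $\tau,\tau'$ of a discarded entry are different from the root and have a distance $\Delta>0$. We assign the entry to the class $i\in\mathbb Z$ with $2^i\le\Delta<2^{i+1}$.

For class $i$, partition $\mathbb R^d$ into congruent axis-parallel cubes of diameter $\eta:=2^i/(4m(1+\rho))$. Let $\tau^*$ be the largest cluster that contains $\tau$ and meets the same cubes. Under either rule, passing to $(\tau^*,\tau'^*)$ changes the diameters and the distance by at most $2\eta$. Because

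$$\frac{\Delta-2\eta}{\Delta/\rho+2\eta}=\rho\Big(1-\frac{2\eta(1+\rho)}{\Delta+2\eta\rho}\Big)\ge\rho',$$

the estimate (3.6) applies to $(\tau^*,\tau'^*)$.

In each class, retain only the products $\tau^*\times\tau'^*$ that are maximal under inclusion. By (S1) and Bessel's inequality, $\|\boldsymbol E\|_F^2$ is at most the sum of (3.6) over all retained products.

*Step 3: overlap.* A cluster $\tau$ of class $i$ has diameter at most $2^{i+1}/\rho$. So $\tau$, and hence $\tau^*$, meets at most $Cm^d$ cubes. The starred clusters of this class that contain a given site are nested and meet distinct sets of cubes. There are therefore at most $Cm^d$ of them.

By maximality, distinct retained products of one class that contain a given pair $(x,y)$ have distinct first factors. Moreover, $(x,y)$ can occur in class $i$ only if

$$2^{i-1}\le\|x-y\|\le2^{i+2}(1+1/\rho),$$

which leaves a bounded number of classes. Thus $\sum\#\tau^*\,\#\tau'^*\le Cm^dN^2$, and

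$$\|\boldsymbol E\|_F^2\le CM^2m^{2d-1+2p}\,b(\rho)^{-4m}N^2.\qquad∎$$

**Remark 3.7.** For a fixed nonzero kernel and sufficiently fine quasi-uniform sites in a fixed domain, $\|\boldsymbol K^\Sigma\|_F$ is comparable to $N$. Theorem 3.6 then has the relative form (1.3). The compressed matrix is the same as in [1], so its number of entries is unchanged.

## 4. Lower bounds and examples

In this section, $d\ge2$ and $D\subset\mathbb R^d$ is a bounded Lipschitz domain. The set $X\subset D$ is quasi-uniform, with fill distance $h$ and a fixed bound on the mesh ratio. Constants may depend on this bound, the geometry and the kernel, but not on $q$ or $N$.

### 4.1. A test functional

Let $A,B\subset\overline D$ be disjoint convex bodies whose interiors lie in $D$. Suppose that they contain the ellipses

$$x(\theta)=x_0+\tfrac12\gamma(\theta)\quad\text{and}\quad y(\theta)=x_0+Le_1-\tfrac12\gamma(\theta),\qquad\gamma(\theta):=a_1\cos\theta\,e_1+a_2\sin\theta\,e_2,$$

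respectively. Here $e_1,e_2$ are orthonormal, $0<a_1\le a_2$ and $L>a_1$. Define

$$I_m(f):=\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}f(x(\theta),y(\theta'))\,e^{-im(\theta+\theta')}\,d\theta\,d\theta'.$$

This functional vanishes if $f$ is a polynomial of degree at most $q$ in $x$ or in $y$.

The substitution $\theta=\varphi+\psi$, $\theta'=\varphi-\psi$ preserves the measure on the torus and gives $y-x=Le_1-\cos\psi\,\gamma(\varphi)$. For $\mathcal K(x,y)=\Phi(y-x)$, we therefore have

$$I_m(\mathcal K)=\frac1{2\pi}\int_0^{2\pi}c_{2m}(|\cos\psi|)\,d\psi,\qquad c_n(\kappa):=\frac1{2\pi}\int_0^{2\pi}\Phi(Le_1-\kappa\gamma(\varphi))\,e^{-in\varphi}\,d\varphi.\tag{4.1}$$

We say that a cluster $\tau$ *fills* $A$ if $X\cap\operatorname{int}A\subset\tau\subset A$.

**Lemma 4.1.** *Suppose that $\mathcal K$ can be approximated uniformly on $A\times B$ by polynomials, with an error that decays geometrically in the degree. Suppose also that $|I_m(\mathcal K)|\ge c\,m^{-p}e^{-2ms}$ for all large $m$, where $s>0$. Then there are $c',m_0>0$ with the following property. If $m\ge m_0$, $h\le c'm^{-2}$, and the tree contains an admissible pair of clusters filling $A$ and $B$, then*

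$$\|\boldsymbol E\|_F\ge c'm^{-p-2d}e^{-2ms}N.$$

*Proof.* We use Markov's inequality [16]: a polynomial $P$ of degree $n$ on a fixed convex body satisfies $\max\|\nabla P\|\le Cn^2\max|P|$. It shows first that the two clusters $\tau,\tau'$ are $\mathcal P_q$-unisolvent if $c'$ is small.

Let $\Pi,\Pi'$ be the discrete least-squares projections onto $\mathcal P_q$ on $\tau,\tau'$, and put $T:=(I-\Pi)\otimes(I-\Pi')$. By (S2),

$$\|\boldsymbol E\|_F\ge\|T\mathcal K\|_{\ell_2(\tau\times\tau')}.$$

Choose a polynomial $P$ of degree at most $Cm$ with $|\mathcal K-P|\le e^{-3ms}$ on $A\times B$. Then $TP$ is a polynomial of degree $O(m)$, and $I_m(TP)=I_m(P)$. For large $m$, it follows that $\max_{A\times B}|TP|\ge|I_m(\mathcal K)|/2$.

By Markov's inequality and convexity, $|TP|\ge|I_m(\mathcal K)|/4$ on a product of two balls in $A$ and $B$ with radii comparable to $m^{-2}$. Each ball contains at least $cm^{-2d}N$ sites. Since $T$ is an orthogonal projection in $\ell_2(\tau\times\tau')$, we conclude that

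$$\|T\mathcal K\|_{\ell_2(\tau\times\tau')}\ge c\,m^{-2d}N|I_m(\mathcal K)|-Ne^{-3ms}.$$

The last term is negligible for large $m$. ∎

### 4.2. Polyharmonic splines

**Lemma 4.2.** *Let $\mathcal K$ be the polyharmonic spline with exponent $\ell>0$, and let $s>0$ solve $L=a_1\cosh s+a_2\sinh s$. Then $|I_m(\mathcal K)|\ge c\,m^{-(\ell+3)/2}e^{-2ms}$ for all large $m$.*

*Proof.* Put $\bar a:=(a_1+a_2)/2$ and $\varepsilon:=(a_2-a_1)/(a_2+a_1)\in[0,1)$. The relation

$$\kappa=\frac{L\alpha}{\bar a(1-\varepsilon\alpha^2)}$$

is a diffeomorphism between $\alpha\in[0,e^{-s}]$ and $\kappa\in[0,1]$. Let $\kappa>0$, $\zeta:=e^{i\varphi}$ and $\Lambda:=L/(1-\varepsilon\alpha^2)$. Identifying the plane of $e_1,e_2$ with $\mathbb C$, we find

$$Le_1-\kappa\gamma(\varphi)=L-\kappa\bar a(\zeta-\varepsilon/\zeta)=\Lambda(1-\alpha\zeta)(1+\varepsilon\alpha/\zeta).$$

In the variable $w:=\alpha\zeta$, the squared modulus equals $(1-w)g_\alpha(w)$, where

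$$g_\alpha(w):=\Lambda^2(1-\alpha^2/w)(1+\varepsilon w)(1+\varepsilon\alpha^2/w).$$

The sum of the principal logarithms of these factors defines $\log g_\alpha$ on $\alpha^2<|w|<1/\varepsilon$. It is bounded on a fixed annulus around $|w|=1$, uniformly in $\alpha$. Hence the Laurent coefficients $g_{\alpha,j}$ of $g_\alpha^{\ell/2}$ satisfy $|g_{\alpha,j}|\le C\vartheta^{|j|}$ for some $\vartheta<1$. Their sum is $g_\alpha(1)^{\ell/2}\ge c>0$.

Let $u_n$ be the Taylor coefficients of $(1-w)^{\ell/2}$, or of $\frac12(1-w)^{\ell/2}\log(1-w)$ if $\ell$ is even. Put $u_n=0$ for $n<0$. In both cases, $n^{1+\ell/2}u_n$ has a nonzero limit. Comparing coefficients gives

$$\alpha^{-n}c_n(\kappa)=\sum_{j\in\mathbb Z}g_{\alpha,j}\,u_{n-j}+O(\vartheta^n).$$

The last term occurs only for even $\ell$ and comes from $((1-w)g_\alpha)^{\ell/2}\log g_\alpha$.

For fixed $j$, the quotient $u_{n-j}/u_n$ tends to $1$. For large $n$, it is bounded by $C(1+|j|)^{1+\ell/2}$. Dominated convergence yields

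$$c_n(\kappa)=\alpha^nu_n\big(g_\alpha(1)^{\ell/2}+o(1)\big),$$

uniformly in $\kappa\in(0,1]$. Thus the integrand in (4.1) has one sign for large $m$. On $|\psi|\le m^{-1/2}$, we have $\alpha\ge e^{-s}(1-C/m)$. Integration over this interval proves the claim. ∎

**Theorem 4.3.** *Let $d\ge2$, $\rho>0$, and let $\mathcal K$ be a polyharmonic spline. The following holds for all sufficiently large $q$ and all quasi-uniform $X\subset D$ with $h\le c\,q^{-2}$.*

*(i) There are balls $A,B\subset D$, independent of $q$ and $X$, such that the set rule satisfies*

$$\|\boldsymbol E\|_F\ge c\,(q+1)^{-2d-(\ell+3)/2}\,(1+\rho)^{-2(q+1)}N$$

*for every tree that contains the clusters $X\cap A$ and $X\cap B$.*

*(ii) For each fixed $\beta'>\beta(\rho)$, there are axis-parallel boxes $A,B\subset D$, independent of $q$ and $X$, such that the box rule satisfies $\|\boldsymbol E\|_F\ge c\,\beta'^{-2(q+1)}N$ for every tree that contains $X\cap A$ and $X\cap B$.*

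*In particular, neither base in Theorem 3.6 can be increased.*

*Proof.* The function $\phi$ is analytic on the compact range of $\|x-y\|^2$ over $A\times B$. So the approximation hypothesis of Lemma 4.1 holds. Fix a small $\delta>0$.

(i) Take balls of diameter $\delta$ whose centres are $L=(1+\rho)\delta$ apart, and let $a_1=a_2=\delta$. The clusters are admissible and $e^s=1+\rho$. Lemmas 4.1 and 4.2 give the claim.

(ii) Choose $\rho_1>\rho$ with $e^s:=\beta(\rho_1)<\beta'$. Put

$$a_1:=\delta(\cosh s-1)/\rho_1,\qquad a_2:=\delta\sinh s/\rho_1,\qquad L:=a_1\cosh s+a_2\sinh s.$$

By (2.2), $a_1^2+a_2^2=\delta^2$ and $L-a_1=\rho_1\delta$. Let $e_1,e_2$ be coordinate vectors, and enclose each ellipse in a box with first edges $a_1,a_2$. Choose the remaining edges so short that the diameter is at most $\rho_1\delta/\rho$. The clusters are then admissible, and the same two lemmas apply. The power of $m$ is absorbed because $e^s<\beta'$. ∎

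The trees in this theorem may be binary and balanced up to constant factors. Indeed, $A$ and $B$ contain fixed fractions of the sites, so they can be split off in a bounded number of steps, followed by median cuts.

For fixed $X$ and $q$, the multiquadric matrix converges to the polyharmonic one as $c_0\to0$. Hence the two bases are also the best that hold uniformly in the shape parameter.

**Example 4.4.** Ordinary trees come close to the worst case. Let $D=(0,1)^2$ and $\rho=2$. Use the thin plate spline, the box rule, and a tree containing the dyadic squares of side $1/8$. Two squares in one row with three squares between them are admissible, since $3>2\sqrt2$. Their inscribed circles give $e^s=4$, while $\beta(2)=2+\sqrt3$. For large $q$ and $h\le cq^{-2}$, the error $\|\boldsymbol E\|_F/N$ thus lies between $16^{-m}$ and $13.9^{-m}$, up to constants and powers of $m$.

The table lists the exponential factors, without prefactors, for the parameters used in [1].

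| $d=\rho$ | $q$ | $(r\rho/d)^{-2m}$, $r=1/8$ | $(1+\rho)^{-2m}$ | $\beta(\rho)^{-2m}$ |
|---|---|---|---|---|
| 3 | 3 | $1.7\cdot10^{7}$ | $1.5\cdot10^{-5}$ | $2.0\cdot10^{-6}$ |
| 2 | 5 | $6.9\cdot10^{10}$ | $1.9\cdot10^{-6}$ | $1.4\cdot10^{-7}$ |
| 3 | 5 | $6.9\cdot10^{10}$ | $6.0\cdot10^{-8}$ | $2.8\cdot10^{-9}$ |

### 4.3. Asymptotically smooth kernels

A better constant $r$ in (1.2) would not have been enough to obtain Theorem 3.6.

**Theorem 4.5.** *For all $d\ge2$ and $r,\rho>0$, there are a convex domain $D$, two balls $A,B\subset\overline D$ and a positive semidefinite kernel satisfying (1.2) on $D$ with $C=1$, such that the set rule satisfies*

$$\|\boldsymbol E\|_F\ge c\,(q+1)^{-2d-1/2}\Big(1+\frac{2r(2+\rho)}{\sqrt d}\Big)^{-2(q+1)}N.$$

*This holds for all large $q$, all quasi-uniform $X\subset D$ with $h\le cq^{-2}$, and all trees containing $X\cap A$ and $X\cap B$.*

*Proof.* Let $e_2=(1,\dots,1)/\sqrt d$, and let $e_1$ be a unit vector orthogonal to it. Take balls of diameter $1$ whose centres differ by $(1+\rho)e_1$. Let $D$ be the interior of their convex hull, so that $\operatorname{diam}D=2+\rho$. With $a:=r(2+\rho)$, define

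$$\mathcal K(x,y):=f\Big(\sum_{i=1}^d(x_i-y_i)\Big),\qquad f(u):=\frac1{1+u^2/a^2}=\operatorname{Re}\frac1{1+iu/a}.$$

The function $f$ is analytic on $\mathbb R$ and has a positive Fourier transform. It satisfies $|f^{(n)}|\le n!\,a^{-n}$, which gives (1.2).

For $a_1=a_2=1$, define $s_\kappa$ by $\sinh s_\kappa=a/(\kappa\sqrt d)$. Then

$$f(\kappa\sqrt d\sin\varphi)=\frac{2\sinh^2s_\kappa}{\cosh2s_\kappa-\cos2\varphi}$$

is a multiple of a Poisson kernel, and $c_{2m}(\kappa)=\tanh(s_\kappa)\,e^{-2ms_\kappa}>0$. Integrating (4.1) over $|\psi|\le m^{-1/2}$ gives $I_m(\mathcal K)\ge cm^{-1/2}e^{-2ms_1}$. Since $e^{s_1}\le1+2\sinh s_1$, Lemma 4.1 completes the proof. ∎

## 5. Conclusion

For polyharmonic splines in dimension $d\ge2$, the worst-case error of samplet compression decays in the number of vanishing moments with base exactly $1+\rho$ under the set rule, and exactly $\beta(\rho)$ under the box rule. The upper bounds extend to multiquadrics, uniformly in the shape parameter, and to all Gaussian mixtures. For these kernels, convergence does not require an admissibility parameter that grows with the dimension.

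We have not determined the optimal power of $q$ in Theorem 3.6 or the exact rate for a prescribed tree. It also remains open whether $C_d$ in Lemma 3.2 can be replaced by $1$ when the convex hulls are not separated.
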